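# Dimension-independent autoregressive proposals beyond change of measure from a Gaussian: the $\Phi^4_3$ target

Claude

*Autonomous unpublished manuscript*

**Abstract.** Autoregressive proposals and importance samplers can be made independent of dimension when the limiting target has a density with respect to a Gaussian reference. The $\Phi^4_3$ measure is a basic example that has no such density. We consider its spectral truncations on a fixed torus, for any fixed positive coupling and any mass. We construct an explicit triangular change of variables, a cubic autoregression along the Fourier modes, that can be applied and inverted in $O(d\log^2 d)$ operations in dimension $d$. In the new variables the target is a change of measure from the Gaussian, with density bounded in every $L^p$, $p<\infty$, uniformly in $d$. Importance sampling therefore estimates expectations of bounded functions, and the normalizing constant, with a sample size independent of $d$. Metropolis–Hastings with AR(1) proposals in the new variables converges from an explicit initial distribution in a number of iterations independent of $d$. In the original variables the same proposals have vanishing acceptance probability.

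## 1. Introduction

We study samplers for targets of the form
$$\frac{d\pi_d}{d\gamma_d}(x)=\frac{e^{-\phi_d(x)}}{\mathcal Z_d},\qquad \gamma_d=\mathrm N(0,A^{-1}). \tag{1.1}$$
Let $G$ be a function of $A$ with eigenvalues in $[0,\rho]$, where $\rho<1$ does not depend on $d$. The stochastic AR(1) proposal
$$y=Gx+(I-G^2)^{1/2}\xi,\qquad \xi\sim\gamma_d, \tag{1.2}$$
is $\gamma_d$-reversible. With $G=\rho I$, the resulting Metropolis–Hastings (MH) method is the preconditioned Crank–Nicolson algorithm [7, 10].

Norton and Fox [16] analyze a wide class of AR(1) proposals. They relate efficiency to the quality of the normal approximation that the proposal targets, and give conditions for dimension independence when $\phi_d$ is bounded. This theory, like that of [7, 10], concerns targets that remain a change of measure from a Gaussian as $d\to\infty$. It extends to priors supplied as explicit transformations of Gaussian noise [6], but an interacting Gibbs measure comes with no such transformation. Can one be found, and computed cheaply, when the target becomes singular to its reference?

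We answer this question for the $\Phi^4_3$ measure. Here $x$ is a real trigonometric polynomial on the three-dimensional torus, with frequencies in a box $\Lambda_n$ of $d$ points, $A=1-\Delta$, and
$$\phi_d=V_n+\psi_d,\qquad V_n(x)=\int\Big[\frac\lambda4\,(x^4-6v_nx^2+3v_n^2)+\frac{m+a_n}{2}\,(x^2-v_n)\Big]. \tag{1.3}$$
The constants $v_n,a_n$ are the usual divergent counterterms, defined in (1.4). The term $\psi_d$ is an optional negative log likelihood.

**Assumption 1.1.** The numbers $\lambda>0$, $m\in\mathbb R$ and $M\ge1$ are fixed, and $\psi_d$ is measurable with $-M\le\psi_d(x)\le M(1+\|x\|_{H^{-1}})^M$.

In two space dimensions the analogous density (1.1) is bounded in every $L^p(\gamma_d)$, by Nelson's argument [14]. In three dimensions the limiting measure is singular to the Gaussian [4]. Our main result, Theorem 3.1, restores the two-dimensional situation. We construct an explicit bijection $T$ such that the law $\nu_d$ of $T^{-1}(\xi)$ satisfies
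$$\sup_d\ \mathrm E_{\nu_d}\Big[\Big(\frac{d\pi_d}{d\nu_d}\Big)^p+\Big|\log\frac{d\pi_d}{d\nu_d}\Big|^p\Big]<\infty\qquad\text{for every }1\le p<\infty .$$
A draw from $\nu_d$ and its unnormalized weight cost $O(d\log^2d)$ operations and one evaluation of $\psi_d$. Neither small coupling nor convexity is needed.

The closest earlier work is by Barashkov and Gubinelli [3, 4]. They build a reference measure for $\Phi^4_3$ by adding a drift to a Gaussian process indexed by a continuous scale parameter. The leading cubic term of our drift is the discrete analogue of theirs, and our use of an entropy inequality follows their variational method. Their density is a function of a whole path, and its $L^p$ bound holds for some $p>1$ after restriction to bounded sets [4, Lem. 3]. For a Hartree interaction, Bringmann [5] obtains a global bound with some exponent $q>1$. Importance sampling requires $p\ge2$ and a density that can be evaluated in the dimension of the target. We obtain both. A uniform log-Sobolev inequality is known for the continuous-time Langevin dynamics of the lattice model [2], but it does not supply such a reference measure.

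Running MCMC in transported coordinates is an established idea [12, 17], and learned maps and coarse-to-fine conditional models have been studied numerically for quartic field theories [1, 13]. Our map requires no training, and its performance is proved uniformly in the cutoff.

Section 2 constructs $T$, and Section 3 states the main theorem. Section 4 applies it to importance sampling and MH, and Section 5 discusses its scope. The longer proofs are deferred to the appendix.

### 1.1 Notation

Integrals are over $\mathbb T=(\mathbb R/2\pi\mathbb Z)^3$ with normalized Lebesgue measure, and $\|\cdot\|_p$ is the $L^p$ norm. We put
$$\langle x,y\rangle=\int x\,Ay,\qquad \|x\|=\langle x,x\rangle^{1/2},\qquad g(k)=(1+|k|^2)^{-1}.$$
Thus $\|\cdot\|$ is the $H^1$ norm and $\|x\|_{H^{-1}}=\|A^{-1}x\|$. For $j\ge0$ let
$$\Lambda_j=\{k\in\mathbb Z^3:\ |k^{(i)}|<2^{\lfloor (j+3-i)/3\rfloor},\ i=1,2,3\},\qquad N_j=2^{\lceil j/3\rceil}.$$
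The boxes start from $\Lambda_0=\{0\}$ and grow in one direction at a time. The shells are $S_0=\Lambda_0$ and $S_j=\Lambda_j\setminus\Lambda_{j-1}$. When $j$ is understood we write $N=N_j$. For $j\ge1$, the box $\Lambda_{j-1}$ contains $\{|k|_\infty<N/2\}$, and $N/2\le|k|_\infty<N$ on $S_j$. The counterterms are
$$v_j=\sum_{k\in\Lambda_j}g(k)\asymp N,\qquad a_j=6\lambda^2\sum_{\substack{k_1,k_2,k_3\in\Lambda_j\\k_1+k_2+k_3=0}}g(k_1)g(k_2)g(k_3). \tag{1.4}$$

Let $\mathcal X_j$ be the space of real trigonometric polynomials with frequencies in $\Lambda_j$. The state space is $\mathcal X_n$, and $\gamma_d$ has density proportional to $e^{-\|x\|^2/2}$. We write $x_j$ and $x_{\le j}$ for the Fourier projections of $x$ on $S_j$ and $\Lambda_j$, and $V_j(x)$ means $V_j(x_{\le j})$. Put $\omega_{\le j}(x)=\|x_{\le j}\|_2^2-v_j$ and $\omega_j=\omega_{\le j}-\omega_{\le j-1}$, with $\omega_{\le-1}=0$. Constants, including those in $\lesssim$, may depend on $\lambda,m,M,\rho$, but not on $j$ or $d$.

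## 2. An autoregression along the Fourier modes

### 2.1 Ordering the modes

For $j\ge1$, let $i_1$ be the direction in which $\Lambda_j$ extends $\Lambda_{j-1}$, and let $i_2,i_3$ be the other two. Define
$$\ell_j(k)=(8N)^2k^{(i_1)}+8Nk^{(i_2)}+k^{(i_3)}.$$
This linear form orders $\Lambda_j$ lexicographically, and its only zero in $\{|k|_\infty<8N\}$ is $k=0$. For $k\in S_j$ write $k'\prec k$ if $k'\in\Lambda_j$ and $|\ell_j(k')|<|\ell_j(k)|$. This is a total order on the pairs $\pm k$, in which $\Lambda_{j-1}$ precedes $S_j$. Define a cubic map $b$ by
$$\widehat{b(x)}(k)=\lambda g(k)\sum_{\substack{k_1+k_2+k_3=k\\k_1,k_2,k_3\prec k}}\hat x(k_1)\hat x(k_2)\hat x(k_3). \tag{2.1}$$

**Lemma 2.1.** *We have $V_j(x)=\langle b_{\le j}(x),x\rangle+D_j(x)+\frac12(m+a_j)\,\omega_{\le j}(x)$, where*
$$D_j(x)=\frac\lambda4\Big(3\,\omega_{\le j}(x)^2-3\sum_{k\in\Lambda_j}|\hat x(k)|^4+\hat x(0)^4\Big).$$

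*Proof.* Expand $\int x_{\le j}^4$ over quadruples of frequencies with sum zero. Those with a unique last entry contribute $4\langle b_{\le j}(x),x\rangle/\lambda$.

Every other quadruple consists of two opposite pairs. This is clear if two last entries are $k,-k$. If they are $k,k$ with $k\in S_i$, $i\ge1$, the other two entries have $|\ell_i|\le|\ell_i(k)|$ and their $\ell_i$-values sum to $-2\ell_i(k)$, so both equal $-k$. By inclusion–exclusion, the paired quadruples contribute $3\|x_{\le j}\|_2^4-3\sum|\hat x(k)|^4+\hat x(0)^4$. ∎

### 2.2 The change of variables

A cubic recursion is unstable at large fields, so we modify $b$ in two ways on each shell $S_j$, $j\ge1$.

*Clipping.* Cut the range of $|\ell_j|$ on $S_j$ into at most $j$ intervals of length $O(N^3/j)$. This divides $S_j$ into blocks. For a block $\beta$, let $x_\beta$ be the projection of $x$ on $\beta$, and let $P_\beta$ be the projection on the frequencies preceding $\beta$. Evaluate $P_\beta x$ on the grid $(2\pi/8N)\mathbb Z^3$ and clip the values to $[-N^{9/10},N^{9/10}]$. Take the discrete Fourier transform and retain the frequencies preceding $\beta$. Call the resulting polynomial $x^\beta$. If $\|P_\beta x\|_\infty\le N^{9/10}$, then $x^\beta=P_\beta x$. Set
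$$\widehat{b^*(x)}(k)=\widehat{b(x^\beta+x_\beta)}(k),\qquad k\in\beta .$$

*Stopping.* Let $\Theta_j=100\lambda^2v_j^3/N^2\asymp N$. Run through the pairs $\pm k$ of $S_j$ in order. Keep the coefficients of $b^*(x)$ for as long as the part kept has squared norm $\|\cdot\|^2$ at most $\Theta_j$, and set all the remaining coefficients in $S_j$ to zero. Call the result $B_j(x)$, and put $B_0=0$.

With $B=\sum_{j\le n}B_j$, define
$$T(x)=x+B(x).$$
The coefficient of $B(x)$ at $k$ depends only on the coefficients of $x$ at $k'\prec k$. Hence $T$ is a composition of shears, and so a volume-preserving bijection. Its inverse is the autoregression $\hat x(k)=\hat\xi(k)-\widehat{B(x)}(k)$. The law $\nu_d$ of $T^{-1}(\xi)$, $\xi\sim\gamma_d$, satisfies
$$\frac{d\nu_d}{d\gamma_d}(x)=\exp\big(-\langle B(x),x\rangle-\tfrac12\|B(x)\|^2\big). \tag{2.2}$$
Therefore
$$w:=\frac{d\pi_d}{d\nu_d}=\frac{\bar w}{\mathcal Z_d},\qquad \bar w(x)=\exp\big(-\phi_d(x)+\langle B(x),x\rangle+\tfrac12\|B(x)\|^2\big).$$

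**Theorem 2.2.** *Each of $T$, $T^{-1}$ and $\log\bar w+\psi_d$ can be evaluated in $O(d\log^2d)$ arithmetic operations and comparisons.*

## 3. Change of measure from the autoregression

**Theorem 3.1.** *Under Assumption 1.1, for every $1\le p<\infty$,*
$$\sup_d\ \mathrm E_{\nu_d}\big[w^p+|\log w|^p\big]<\infty .$$

The maps $T$ for different $n$ are consistent, so $T^{-1}$ acts on the full Gaussian free field $\xi$. This gives a representation of the limiting measure.

**Corollary 3.2.** *Let $\psi_d=0$. Then $w(T^{-1}\xi_{\le n})$ converges almost surely, and in every $L^p$ with $p<\infty$, to a strictly positive limit $w_\infty(\xi)$. The measures $\pi_d$ converge weakly on $H^{-1}$ to the law of $T^{-1}\xi$ under the Gaussian measure reweighted by $w_\infty$.*

The proof of Theorem 3.1 compares an arbitrary field with $\xi-b(\xi)$ and finds the last shell at which their difference is large. Up to that shell, the energy of the difference dominates crude bounds on all divergent terms. After it, the counterterm cancels the marginal part of $\frac12\|b_j\|^2$, and each shell changes the log weight by a small amount. The cancellation thus has to be checked only one shell at a time, and no paraproducts are needed.

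## 4. Examples

Assumption 1.1 holds throughout this section.

### 4.1 Importance sampling

**Corollary 4.1.** *Let $x^{(1)},\dots,x^{(t)}$ be independent draws from $\nu_d$. Then $t^{-1}\sum_i\bar w(x^{(i)})$ is an unbiased estimator of $\mathcal Z_d$ with relative variance at most $C/t$. For $|f|\le1$,*
$$\mathrm E\Big[\Big(\frac{\sum_i\bar w(x^{(i)})f(x^{(i)})}{\sum_i\bar w(x^{(i)})}-\pi_d(f)\Big)^2\Big]\le\frac Ct .$$

*Proof.* The relative variance is $\mathrm{Var}_{\nu_d}(w)/t$. The error of the ratio is at most $|t^{-1}\sum wf-\pi_d(f)|+|t^{-1}\sum w-1|$. Apply Theorem 3.1 with $p=2$. ∎

So $\mathcal Z_d$ is found to relative root mean square error $\varepsilon$ in $O(\varepsilon^{-2}d\log^2d)$ operations and $O(\varepsilon^{-2})$ evaluations of $\psi_d$. No annealing is needed.

### 4.2 AR(1) proposals in the new variables

The MH algorithm with target $\pi_d$ and
$$y=T^{-1}\big(G\,T(x)+(I-G^2)^{1/2}\xi\big),\qquad \alpha(x,y)=1\wedge\frac{\bar w(y)}{\bar w(x)}, \tag{4.1}$$
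has a $\nu_d$-reversible proposal. Denote its transition kernel by $P$.

**Theorem 4.2.** *The following hold, with constants independent of $d$.*

1. *For successive states $x,x'$ in equilibrium, $\mathrm E[\alpha(x,y)]\ge c>0$ and $\mathrm E|\hat x'(k)-\hat x(k)|^2\ge c\,g(k)$ for every $k\in\Lambda_n$.*
2. *$\sup_d\|\nu_dP^t-\pi_d\|_{TV}\to0$ as $t\to\infty$.*
3. *If $G=0$, then $\|\nu_dP^t-\pi_d\|_{TV}\le C_st^{-s}$ for every $s>0$. Moreover, for every $r>2$ the stationary chain satisfies*
$$\sum_{t\ge0}\big|\mathrm{Cov}\big(f(X_0),f(X_t)\big)\big|\le C_r\|f-\pi_d(f)\|_{L^r(\pi_d)}^2 .$$

Part 1 is dimension independence in the jump size sense of [16]. Part 3 bounds the integrated autocorrelation time itself, for example for all observables of bounded kurtosis.

### 4.3 AR(1) proposals in the original variables

**Theorem 4.3.** *There are sets $\Omega_d$ with $\gamma_d(\Omega_d)\to0$ and $\pi_d(\Omega_d)\to1$. For MH with proposal (1.2), the expected acceptance probability in equilibrium tends to zero as $d\to\infty$.*

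The first statement is the singularity of [4], for our cutoff.

## 5. Discussion

For $\Phi^4_3$, singularity to the Gaussian reference can be removed by a change of coordinates. A nonlinear autoregression across frequencies absorbs the singular part of the interaction, at a cost only a logarithmic factor above one fast Fourier transform (FFT). A linear autoregression in time then handles what remains.

Our bounds are uniform in resolution on a fixed torus at fixed parameters. They are not claimed to be uniform in volume, coupling or mass. We have not tracked the constants, which may be large, or tested the method numerically. The results concern spectral truncation in exact arithmetic, and the nearest-neighbour lattice model is not covered. We prove convergence faster than any power when $G=0$, but not a uniform spectral gap.

## Appendix A. Proofs of theorems

### A.1 Proof of Theorem 2.2

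The argument is a two-sided version of relaxed multiplication of power series [19]. Fix a block $\beta\subset S_j$. Let $z_i$ be the coefficient of $x^\beta+x_\beta$ at the frequency $k\in\Lambda_j$ with $\ell_j(k)=i$, or zero if there is no such $k$. Put $Z_i(t)=\sum_{|i'|<i}z_{i'}t^{i'}$. If $k\in\beta$ and $\ell_j(k)=i>0$, the sum in (2.1) is the coefficient of $t^i$ in $Z_i^3$. To invert $T$ we must find it before $z_{\pm i}$ is known.

For an integer interval $I=[a,a+L)$, let $I_e$ be the set of sums of $e$ elements of $I\cup(-I)$. It is a union of $e+1$ intervals of length at most $eL$. The *state* of $I$ consists of the coefficients of $Z_a^e$ on $I_{4-e}$, for $e=1,2,3$. We process $I$ recursively from its state.

If $L=1$, the state contains the required coefficient. We update the stopping rule and obtain $z_{\pm a}$.

If $L>1$, split $I$ in half. The state of the left half is a restriction of the state of $I$. Once the left half has been processed, the polynomial at the start of the right half is $Z_a+Z'$, where $Z'$ is known and supported in $I_1$. The coefficients of $Z_a^{e'}(Z')^{e-e'}$ on $I_{4-e}$ involve those of $Z_a^{e'}$ only on $I_{4-e}-I_{e-e'}=I_{4-e'}$. By the binomial formula, the state of the right half follows from $O(1)$ FFTs of length $O(L)$. The total cost for $I$ is thus $O(L\log^2L)$.

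Clipping and forming the initial state cost $O(N^3\log N)$ per block, and there are $O(\log N)$ blocks. So shell $j$ costs $O(N^3\log^2N)$, and the sum over $j\le n$ is $O(d\log^2d)$. The same procedure computes $B(x)$ from a given $x$. Finally, $v_n$, $a_n$ and $V_n(x)$ require $O(1)$ FFTs. ∎

### A.2 Proof of Theorem 3.1 and Corollary 3.2

Let $\xi$ be the Gaussian free field, so that $\mathrm E|\hat\xi(k)|^2=g(k)$. For an arbitrary field $x$ write
$$Y=-b(\xi),\qquad h=x-\xi,\qquad u=h-Y,\qquad H_j=\|h_{\le j}\|_4 .$$

Call a function $Q(\xi)\ge1$ *moderate* if it has all moments and does not depend on $j$, $n$ or $x$. The letter $Q$ denotes a moderate variable that may change between lines. We write $X\preceq X'$ if for each $\varepsilon>0$ there is a moderate $Q$ with $X\le QN_j^\varepsilon X'$. A statement holds *for large $j$* if it holds for all $j\ge J_0(\xi)$, where $2^{J_0}$ is moderate. For instance, if $X\preceq N^{-c}$ with $c>0$, then $X$ is below any given positive constant for large $j$.

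We use standard facts about Wick products and Gaussian polynomials [11]. For a polynomial $X$ of bounded degree, all moments are comparable, also when $X$ has values in a Hilbert space. For scalar $X$,
$$\mathrm{Var}X\le\mathrm E\|\nabla X\|^2\lesssim\mathrm{Var}X,$$
where $\nabla X$ is the gradient for $\langle\cdot,\cdot\rangle$.

A union bound over high moments gives the following principle. Suppose that for each $j$ we have at most $N^C$ polynomials of bounded degree, each of $L^2$ norm $O_\varepsilon(N^{a+\varepsilon})$ for every $\varepsilon>0$. Then their maximum is $\preceq N^a$. By Bernstein's inequality, this includes suprema of random trigonometric polynomials of degree $O(N)$ in a bounded number of variables.

**Lemma A.1.** *For $s\le6$ and $t\in\mathbb T^s$, let $\xi^t$ be the Wick product of the functions $\xi_{\le j}(\cdot+t_i)$. Uniformly in $t$ and in smooth $f$,*
$$\|\xi^t\|_\infty\preceq N^{s/2}, \tag{A.1}$$
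$$\Big|\int\xi^tf\Big|\preceq N^{s/2-1}\big(\|f\|_1+\|\nabla f\|_1\big)\qquad(s\ge2), \tag{A.2}$$
$$\Big|\int\xi_{\le j}f\Big|\preceq N^{1/6}\|f\|_1+N^{-1/6}\|\nabla f\|_1 . \tag{A.3}$$
*Also $\mathrm E\|Y_j\|^2\le0.24\,\Theta_j$ and $\|Y_{\le j}\|\preceq N^{1/2}$. If $\Pi$ is the projection on $\Lambda_j$, on $S_j$, on a block of $S_j$, or on the frequencies preceding a block, then $\|\Pi\xi\|_\infty\preceq N^{1/2}$ and $\|\Pi Y\|_\infty\preceq1$.*

*Proof.* We have $g*g\lesssim g^{1/2}$. By Hölder's inequality, $\sum_{k\in\Lambda_j}g(k)g(k+q)^{1/2}\lesssim\log 2N$ uniformly in $q$. Hence
$$\sum_{k_1,\dots,k_s\in\Lambda_j}g(k_1)\cdots g(k_s)\,g(k_1+\dots+k_s)\lesssim N^{s-2}\log2N\qquad(s\ge2). \tag{A.4}$$

The pointwise variance of $\xi^t$ is at most $s!\,v_j^s$, which gives (A.1). The pointwise variances of $A^{-1}\xi^t$ and $\nabla A^{-1}\xi^t$ are at most $s!$ times the sum in (A.4). Now use
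$$\int\xi^tf=\int(A^{-1}\xi^t)f+\int\nabla A^{-1}\xi^t\cdot\nabla f$$
to get (A.2).

For (A.3), split $\xi_{\le j}$ at shell $\lfloor j/3\rfloor$. Bound the low part in $L^\infty$ and integrate the high part by parts in the same way, using $\sum_{|k|\gtrsim N^{1/3}}g(k)^2\lesssim N^{-1/3}$.

No two frequencies in a term of (2.1) are opposite, since the third would then equal $k$. So these monomials are already Wick ordered, and $\mathrm E\|Y_j\|^2\le6\lambda^2(4/N^2)v_j^3=0.24\,\Theta_j$. The Fourier coefficients of $Y$ are orthogonal by translation invariance. Thus the pointwise variance of $\Pi Y$ is $\lesssim\sum_iN_i^{-2}\Theta_i\lesssim1$, while that of $\Pi\xi$ is at most $v_j$. ∎

To handle the ordering constraints, we write multilinear forms as averages over translations. For a function $\kappa$ on $\Lambda_j^s$, let $[\kappa]$ be the least total variation of a complex measure $\mu$ on $\mathbb T^s$ such that $\kappa(k)=\int e^{i\sum k_a\cdot t_a}\mu(dt)$ on $\Lambda_j^s$. For $f_a\in\mathcal X_j$, the sum
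$$\sum_{k_1+\dots+k_s=k}\kappa(k_1,\dots,k_s)\prod_a\hat f_a(k_a)$$
is then the $k$th Fourier coefficient of $\int\prod_af_a(\cdot+t_a)\,\mu(dt)$.

The norm $[\cdot]$ is submultiplicative, dominates $\sup|\kappa|$, and does not increase when variables are frozen. The $L^1$ bound for the Dirichlet kernel shows that the indicator of an integer linear inequality with coefficients $O(N^C)$ has norm $O(\log2N)$. For $i\le j$, the conditions $k\in S_i$ and $k'\prec k\in S_i$ are bounded Boolean combinations of such inequalities, so their indicators have norm $\preceq1$. Finally, on $S_j$ the function $g$ agrees with a function of norm $O(N^{-2})$. To see this, multiply $g$ by a smooth annular cutoff at scale $N$ and use Poisson summation.

By Hölder's inequality, the trilinear map associated with $b_j$ therefore satisfies
$$\|b_j(f_1,f_2,f_3)\|\preceq N^{-1}\prod_a\|f_a\|_{p_a},\qquad f_a\in\mathcal X_j,\quad\sum_a1/p_a=1/2. \tag{A.5}$$
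In particular, for $f\in\mathcal X_j$,
$$\|b_j(\xi+f)-b_j(\xi)-b_j(f)\|\preceq\|f\|_2+N^{-1/2}\|f\|_4^2 . \tag{A.6}$$

The next lemma contains the cancellation by the counterterm. For $j\ge1$ put
$$W_j(x)=\tfrac12(a_j-a_{j-1})\,\omega_{\le j}(x)-\tfrac12\|b_j(x)\|^2+\tfrac12\mathrm E\|Y_j\|^2 .$$

**Lemma A.2.** *We have*
$$W_j(x)=\sum_{s=2,4,6}\ \sum_{k_1+\dots+k_s=0}\kappa_s(k)\,{:}\hat x(k_1)\cdots\hat x(k_s){:}$$
*with all $k_a\in\Lambda_j$, where $[\kappa_s]\preceq N^{1-s/2}$ for $s=4,6$ and $|\kappa_2(q,-q)|\preceq N^{-1}g(q)^{-1/2}$.*

*Proof.* Apply Wick's product formula to $\|b_j\|^2$. The fully contracted term is $\mathrm E\|Y_j\|^2$, which cancels. The uncontracted term gives
$$\kappa_6=-\tfrac12\lambda^2g(k)\,1_{S_j}(k)\prod_{a=1}^61\{k_a\prec k\},\qquad k=k_1+k_2+k_3,$$
so $[\kappa_6]\preceq N^{-2}$. One contraction gives $\kappa_4=9\sum_qg(q)\,\kappa_6(\cdot,\cdot,q,-q,\cdot,\cdot)$, so $[\kappa_4]\preceq N^{-1}$. Two contractions give the symbol $-9\lambda^2\sigma(q)$, where
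$$\sigma(q)=\sum_{k\in S_j}g(k)\,1\{q\prec k\}\,(g_k*g_k)(k-q),\qquad g_k(z)=g(z)1\{z\prec k\}.$$

In the sum for $a_j-a_{j-1}$, triples with a unique last entry contribute $18\lambda^2\sigma(0)$. The others are permutations of $(k,-k,0)$ and contribute $O(N^{-1})$. Thus
$$\kappa_2(q,-q)=9\lambda^2\big(\sigma(0)-\sigma(q)\big)+O(N^{-1}).$$

Since $\sigma\lesssim N^{-2}v_j^2\lesssim1$, it remains to treat $0<|q|_\infty\le N/8$. In this case $q\prec k$ for every $k\in S_j$. The set $\{z\prec k\}$ contains $\{|z|_\infty<N/2\}$ and is a box together with parts of two adjoining faces. Hence
$$|g_k(z-q)-g_k(z)|\le|g(z-q)-g(z)|\,1\{|z|_\infty\le2N\}+CN^{-2}1\{z\in\Sigma_k\},$$
where $\Sigma_k$ is a union of six coordinate slabs of thickness $O(|q|)$. Put $z=k-k_1$ and sum against $g(k)g(k_1)$ over $k\in S_j$ and $k_1\in\Lambda_j$.

For the first term, sum over $k$ first. Since $g(k)\lesssim N^{-2}$ and $\sum_{|z|_\infty\le2N}|g(z-q)-g(z)|\lesssim|q|\log2N$, the total is $O(|q|N^{-1}\log2N)$. For the second term, sum over $k_1$ first. The sum of $g$ over any coordinate plane of $\Lambda_j$ is $O(\log2N)$, and we obtain the same bound. ∎

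By Lemma A.2 and (A.4), $\mathrm EW_j(\xi)^2\preceq N^{-1}$. Therefore
$$|W_j(\xi)|+\|\nabla W_j(\xi)\|\preceq N^{-1/2}. \tag{A.7}$$
Since $a_j\lesssim\log2N$ and $|\omega_{\le j}(\xi)|\preceq1$, it follows that
$$\big|\|Y_j\|^2-\mathrm E\|Y_j\|^2\big|\preceq1,\qquad\text{and so}\qquad\|Y_j\|^2\le\Theta_j/4\ \text{ for large }j. \tag{A.8}$$

Define the constants $c_j=\mathrm E\langle\nabla W_j(\xi),Y_{\le j}\rangle$, which satisfy $|c_j|\preceq1$, and $K_j=\sum_{i=1}^j(\frac12\mathrm E\|Y_i\|^2-c_i)$. For $j\ge1$ put
$$r_j(x)=(V_j+K_j)-(V_{j-1}+K_{j-1})-\langle b_j(x),x\rangle-\tfrac12\|b_j(x)\|^2 .$$

**Lemma A.3.** *If $\|u_{\le j}\|\le N^{3/8}$, then*
$$\|b_j(x)-b_j(\xi)\|\preceq1+\|u_{\le j}\|_2+N^{-1/8}\|u_{\le j}\|, \tag{A.9}$$
$$|r_j(x)|\preceq N^{-1/8}\big(1+\|u_{\le j}\|^2\big), \tag{A.10}$$
*and $B_j(x)=b_j(x)$ for large $j$.*

*Proof.* Project all fields on $\Lambda_j$ and put $U=1+\|u\|\le2N^{3/8}$. By the Sobolev inequality and Lemma A.1, $\|h\|_6\preceq U$ and $\|h\|\preceq N^{1/2}$. Then (A.9) follows from (A.5) and (A.6).

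Since $\|P_\beta u\|_\infty\le v_j^{1/2}\|u\|$, we have $\|P_\beta x\|_\infty\preceq N^{7/8}$. So no clipping occurs for large $j$. By (A.8) and (A.9), no stopping occurs for large $j$ either.

For (A.10), Lemma 2.1 gives
$$r_j=W_j-c_j+\tfrac12(m+a_{j-1})\,\omega_j+\frac{3\lambda}4\Big(\omega_j(2\omega_{\le j}-\omega_j)-\sum_{k\in S_j}|\hat x(k)|^4\Big).$$

*The terms other than $W_j-c_j$.* Each of $\omega_i(\xi)$ and $\int\xi_iY_i$ is a sum of martingale differences and has variance $O(N_i^{-1})$. Hence, on every shell $i$ and for every $x$,
$$|\omega_i(x)|\preceq N_i^{-1/2}(1+\|u_i\|)+N_i^{-2}\|u_i\|^2 .$$
So $|\omega_j|\preceq N^{-1/2}U$ and $|\omega_{\le j}|\preceq U^2$. Also $\sum_{S_j}|\hat x|^4\lesssim\sum_{S_j}|\hat\xi|^4+\|h_j\|_2^4\preceq N^{-1}$. These terms are therefore $\preceq N^{-1/2}U^3\lesssim N^{-1/8}U^2$.

Now expand $W_j(\xi+h)$ in powers of $h$, using Lemma A.2.

*Degree $a\ge3$.* By (A.1), the contribution of $\kappa_s$ is
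$$\preceq N^{1-s/2}N^{(s-a)/2}\|h\|_6^a\preceq(N^{-1/2}U)^{a-2}U^2\lesssim N^{-1/8}U^2 .$$

*Degree two.* By (A.2) for $s=4,6$, and by the bound on $\kappa_2$,
$$|\nabla^2W_j(\xi)[f,f']|\preceq N^{-1}\big(\|f\|_2\|f'\|+\|f\|\,\|f'\|_2\big). \tag{A.11}$$
With $f=f'=h$ this is $\preceq N^{-1/2}U$.

*Degrees zero and one.* By (A.7), $|W_j(\xi)+\langle\nabla W_j(\xi),u\rangle|\preceq N^{-1/2}U$. What remains is the centred polynomial $X=\langle\nabla W_j(\xi),Y\rangle-c_j$. Its derivative along a unit vector $f$ is
$$\nabla^2W_j(\xi)[Y,f]-3\big\langle\nabla W_j(\xi),b_{\le j}(\xi,\xi,f)\big\rangle .$$
By (A.11), (A.7) and (A.5), this is $\preceq N^{-1/2}$ in absolute value, uniformly in $f$. The Gaussian Poincaré inequality gives $\mathrm{Var}X\preceq N^{-1}$, so $|X|\preceq N^{-1/2}$. ∎

The next two lemmas place no restriction on $x$. Define
$$F_j=V_j(x)+K_j+\tfrac12\|h_{\le j}\|^2-\langle b_{\le j}(x),\xi\rangle,\qquad\mathcal E_j=\tfrac12\|u_{\le j}\|^2+\tfrac\lambda4H_j^4 .$$
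Expanding a square gives
$$F_j-F_{j-1}=\tfrac12\|h_j+b_j(x)\|^2+r_j(x). \tag{A.12}$$

**Lemma A.4.** *For each $\delta>0$ there is a moderate $Q$ such that $|F_j-\mathcal E_j|\le\delta(\mathcal E_j+N^{3/4})+Q$ for all $j$ and $x$.*

*Proof.* Project all fields on $\Lambda_j$ and write $H=H_j$. By Lemma 2.1,
$$\frac\lambda4\int{:}(\xi+h)^4{:}\,-\langle b(\xi+h),\xi\rangle=D_j(\xi+h)+\langle b(\xi+h),h\rangle .$$

The right side shows that the terms of degree at most one in $h$ are $D_j(\xi)+\langle\nabla D_j(\xi),h\rangle-\langle Y,h\rangle$. Here $|D_j(\xi)|+\|\nabla D_j(\xi)\|\preceq1$, because $\sum_kg(k)^2<\infty$.

The left side shows that the term of degree four is $\lambda H^4/4$. It also shows that the terms of degree two and three are Wick ordered in $\xi$, with symbols of norm $\preceq1$. By (A.2) and (A.3), they are $\preceq H\|h\|$ and $\preceq N^{1/6}H^3+N^{-1/6}H^2\|h\|$, respectively.

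Next, $\frac12\|h\|^2-\langle Y,h\rangle=\frac12\|u\|^2-\frac12\|Y\|^2$, and $|K_j-\frac12\|Y\|^2|\preceq1$ by (A.8). Also $|\omega_{\le j}(x)|\preceq1+\|h\|+H^2$ and $\|h\|\preceq N^{1/2}+\|u\|$. Together these give
$$|F_j-\mathcal E_j|\preceq(N^{1/2}+\|u\|)(1+H+N^{-1/6}H^2)+H^2+N^{1/6}H^3 .$$

Put $\bar{\mathcal E}=\mathcal E_j+N^{3/4}$. Then $\|u\|\lesssim\bar{\mathcal E}^{1/2}$, $H\lesssim\bar{\mathcal E}^{1/4}$ and $N^{1/2}\le\bar{\mathcal E}^{2/3}$. So the right side is
$$\lesssim\bar{\mathcal E}^{35/36}+N^{-1/6}\bar{\mathcal E}\lesssim N^{-1/48}\bar{\mathcal E}.$$
This proves the lemma for large $j$.

For the remaining $j$, $N$ is bounded by a moderate variable. Using (A.1) in place of (A.3) gives $|F_j-\mathcal E_j|\le Q(1+\mathcal E_j)^{3/4}$, and Young's inequality completes the proof. ∎

**Lemma A.5.** *For large $j$ and all $x$,*
$$\|B_j(x)+Y_j\|\le Cj^{-1/3}\|u_j\|+\zeta_j,\qquad\text{where}\quad\zeta_j\preceq1+H_j+N^{-1/10}H_j^2 .$$

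*Proof.* The frequencies preceding a block $\beta$ form a lexicographic interval, which is a disjoint union of at most five boxes. So the kernel of $P_\beta$ has $L^1$ norm $O(\log^32N)$, both on $\mathbb T$ and on any translate of the grid. The same holds for the projection on $\beta$. On $\mathcal X_j$, the $L^4$ norms over $\mathbb T$ and over the grid coincide.

For large $j$ we have $\|P_\beta\xi\|_\infty\le N^{9/10}$. At each grid point, the clipped value of $P_\beta x$ then differs from $P_\beta\xi$ by at most $\min(|P_\beta h|,2N^{9/10})$. Thus $f=x^\beta-P_\beta\xi+Y_\beta$ satisfies
$$\|f\|_\infty\preceq N^{9/10},\qquad\|f\|_4+\|u_\beta\|_4\preceq1+H_j .$$

On $\beta$, the coefficients of $b^*(x)$ are those of $b_j(\xi+f+u_\beta)$. By (A.6), and by (A.5) with exponents $(\infty,4,4)$,
$$\|b_j(\xi+f+u_\beta)-b_j(\xi)-b_j(u_\beta)\|\preceq1+H_j+N^{-1/10}H_j^2 .$$
For $b_j(u_\beta)$ we take absolute values in (2.1). The Young and Cauchy–Schwarz inequalities give
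$$\|b_j(u_\beta)\|\lesssim N^{-1}\|\hat u_\beta\|_{\ell^1}^2\|\hat u_\beta\|_{\ell^2}\le N^{-1}|\beta|\,\|u_\beta\|_2^3\lesssim\frac{\|u_\beta\|^3}{jN}.$$
Summing over the blocks,
$$\|b_j^*+Y_j\|\le C\frac{\|u_j\|^3}{jN}+\zeta_j,$$
with $\zeta_j$ bounded as in the statement.

By (A.8), $\|B_j+Y_j\|\le\frac32\Theta_j^{1/2}$. If stopping occurs, then $\|b_j^*+Y_j\|\ge\frac12\Theta_j^{1/2}$, and otherwise $B_j=b_j^*$. In both cases
$$\|B_j+Y_j\|\le3\min\big(\Theta_j^{1/2},\|b_j^*+Y_j\|\big).$$
Finally, the inequality $\min(a,a')\le a^{2/3}a'^{1/3}$ gives $\min\big(\Theta_j^{1/2},\|u_j\|^3/(jN)\big)\lesssim j^{-1/3}\|u_j\|$. ∎

We now combine these three lemmas.

**Lemma A.6.** *For each $0<\theta<1$ there is a moderate $Q$ such that, for all $n$ and $x\in\mathcal X_n$,*
$$F_n\ge\frac\theta2\,\|h_{\le n}+B(x)\|^2-Q .$$

*Proof.* Fix a small $\delta>0$. Let $J_0$ be a threshold, with $2^{J_0}$ moderate, beyond which Lemmas A.3 and A.5 apply. We will enlarge it finitely many times. The moderate factors coming from $\preceq$ do not depend on $J_0$. Define
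$$J=\max\{j\le n:\ j\le J_0\ \text{ or }\ \|u_{\le j}\|>N_j^{3/8}\}.$$
Then $N_J^{3/4}\le2\mathcal E_J+N_{J_0}^{3/4}$, and Lemma A.3 applies for $J<j\le n$. Put
$$l_j=h_j+b_j(x),\qquad\mathcal E=\mathcal E_J+\tfrac12\sum_{J<j\le n}\|l_j\|^2,\qquad Z=(1+\mathcal E)^{1/2}.$$

*Step 1: the shells after $J$.* Suppose $J<n$, so that $J\ge J_0$. Let $X=\max_{J<j\le n}N_j^{-1/32}\|u_{\le j}\|$. For $J<j\le n$,
$$\|u_{\le j}\|_2\lesssim\|u_{\le J}\|+\sum_{J<i\le j}N_i^{-1}\|u_i\|\lesssim Z+N_J^{-1/2}X .$$
Since $u_i=l_i-(b_i(x)-b_i(\xi))$, the bound (A.9) with $\varepsilon=1/32$ gives
$$\|u_{\le j}\|\le CZ+Q\sum_{J<i\le j}N_i^{1/32}\big(Z+N_J^{-1/2}X+N_i^{-3/32}X\big)\le QN_j^{1/32}\big(Z+N_J^{-3/32}X\big).$$
After enlarging $J_0$ we may absorb the last term, so $X\le QZ$. Now (A.10) with $\varepsilon=1/32$ gives
$$\sum_{J<j\le n}|r_j|\le QN_J^{-1/32}Z^2\le\delta(1+\mathcal E),$$
after enlarging $J_0$ again. Combining this with (A.12) and Lemma A.4 yields
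$$F_n\ge(1-4\delta)\mathcal E-Q. \tag{A.13}$$
If $J=n$, then (A.13) follows from Lemma A.4 alone.

*Step 2: the shells up to $J$.* We bound $\sum_{j\le J}\|B_j+Y_j\|^2$. The terms with $j\le J_0$ sum to at most a moderate variable, because $\|B_j\|^2\le\Theta_j$. For $J_0<j\le J$, use Lemma A.5 and $H_j\lesssim(\log2N_j)^3H_J$. These terms sum to at most
$$CJ_0^{-2/3}\|u_{\le J}\|^2+QN_{J_0}^{-1/10}H_J^4+QN_J^{1/8}(1+H_J^2).$$
After enlarging $J_0$, the first two terms together are at most $\delta^2\mathcal E_J/2$. The third is at most $Q(1+\mathcal E_J)^{2/3}$. By Young's inequality,
$$\sum_{j\le J}\|B_j+Y_j\|^2\le\delta^2\mathcal E_J+Q .$$
Now $h_j+B_j$ equals $u_j+(B_j+Y_j)$ for $j\le J$, and equals $l_j$ for $j>J$. Hence
$$\tfrac12\|h_{\le n}+B\|^2\le(1+2\delta)\mathcal E+Q .$$
Combine this with (A.13) and take $\delta$ small. ∎

Define
$$R_j(x)=V_j(x)+K_j-\langle B_{\le j}(x),x\rangle-\tfrac12\|B_{\le j}(x)\|^2,$$
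so that $w$ is proportional to $e^{-R_n-\psi_d}$.

**Lemma A.7.** *If $x=T^{-1}\xi$, then $|R_j(x)-R_{j-1}(x)|\preceq N^{-1/8}$. In particular, $R_n(x)$ converges almost surely and $\sup_n|R_n(x)|$ has all moments.*

*Proof.* Here $u_j=-(B_j+Y_j)$, so $\|u_j\|\preceq N^{1/2}$. For large $j$ we may absorb the first term in Lemma A.5 to get
$$\|u_j\|\preceq1+H_j+N^{-1/10}H_j^2 .$$
This also holds for the remaining $j$, where $N$ is bounded by a moderate variable. Interpolation between $L^2$ and $L^\infty$ gives $\|u_i\|_4\lesssim N_i^{-1/4}\|u_i\|$, so
$$H_j\preceq1+\sum_{i\le j}N_i^{-1/4}\|u_i\| .$$
Thus a bound $\|u_j\|\preceq N^a$ for all $j$ improves to one with exponent $\max(0,\,a-\frac14,\,2a-\frac35)$. Starting from $a=\frac12$ we obtain $\frac25$, then $\frac15$, then $0$.

So $\|u_{\le j}\|\preceq1$. By Lemma A.3, for large $j$ we have $R_j-R_{j-1}=r_j$ and $|r_j|\preceq N^{-1/8}$. For the remaining $j$, $|R_j|$ is bounded by a fixed polynomial in $N$ and $\|x_{\le j}\|\preceq N^{3/2}$, and hence by a moderate variable. ∎

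*Proof of Theorem 3.1.* We use Talagrand's inequality in its triangular form [18]. Let $\mu'$ have a positive density on $\mathbb R^d$, and let $\tau$ be the increasing triangular map that sends the standard Gaussian $\gamma$ to $\mu'$. Then
$$\mathrm{KL}(\mu'\,|\,\gamma)\ge\tfrac12\mathrm E\|\tau(\xi)-\xi\|^2 .$$
This is the one-dimensional transport inequality combined with the chain rule for relative entropy.

Fix $p>1$ and let $\mu$ be proportional to $e^{-pR_n}\nu_d$. Since $V_n$ is bounded below and $B$ is bounded, $\mu$ has Gaussian tails, so all expectations below are finite. By the definition of $\mu$,
$$-\log\mathrm E_{\nu_d}e^{-pR_n}=p\,\mathrm E_\mu R_n+\mathrm{KL}(\mu\,|\,\nu_d).$$

Order the real Fourier basis of $\mathcal X_n$ compatibly with $\prec$, and write $\xi$ for $\xi_{\le n}$. Let $\mu'$ be the image of $\mu$ under $T$, and put $x=T^{-1}\tau(\xi)$, which has law $\mu$. Then $\tau(\xi)-\xi=h+B(x)$, so
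$$\mathrm{KL}(\mu\,|\,\nu_d)=\mathrm{KL}(\mu'\,|\,\gamma_d)\ge\tfrac12\mathrm E\|h+B(x)\|^2 .$$

The definitions of $R_n$ and $F_n$ give
$$R_n(x)=F_n-\tfrac12\|h+B(x)\|^2+\langle b_{\le n}(x)-B(x),\xi\rangle .$$
The last term has mean zero, because the coefficients of $b(x)$ and $B(x)$ at $\pm k$ depend only on $\hat\xi(k')$ with $k'\prec k$. By Lemma A.6 with $\theta=1-1/p$,
$$-\log\mathrm E_{\nu_d}e^{-pR_n}\ge\mathrm E\Big[pF_n-\frac{p-1}2\|h+B(x)\|^2\Big]\ge-p\,\mathrm EQ .$$
Since $\psi_d\ge-M$, the function $e^{-R_n-\psi_d}$ is bounded in $L^p(\nu_d)$ uniformly in $d$.

Next, $\|B\|_2^2\lesssim\sum_jN_j^{-2}\Theta_j\lesssim1$. So under $\nu_d$ the norm $\|x\|_{H^{-1}}$, and hence $\psi_d$, has uniformly bounded moments of every order. The same holds for $R_n$ by Lemma A.7. By Jensen's inequality, $\mathrm E_{\nu_d}e^{-R_n-\psi_d}$ is bounded away from zero. Dividing by this constant proves both bounds. ∎

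*Proof of Corollary 3.2.* By Lemma A.7, $e^{-R_n(T^{-1}\xi)}$ converges almost surely to a positive limit. It is bounded in every $L^p$, so it also converges in every $L^p$. Moreover $T^{-1}\xi-\xi\in L^2$, so $T^{-1}\xi_{\le n}\to T^{-1}\xi$ in $H^{-1}$ almost surely. Both statements follow. ∎

### A.3 Proof of Theorem 4.2

We drop the subscript $d$. By Theorem 3.1, $\pi(w>L)$ and $\nu(w>L)$ are $O(L^{-s})$ for every $s$, and $\nu(w<1/L)\to0$ as $L\to\infty$. All three bounds are uniform in $d$.

*Part 1.* In equilibrium, the pair $(x,y)$ has density $w(x)$ with respect to a pair whose marginals are both $\nu$. By Cauchy–Schwarz, there is an $L$ such that $w(x)\le L$ and $w(y)\ge1/L$ hold together with probability at least $3/4$. On this event $\alpha\ge L^{-2}$.

Given $x$ and the noise at the frequencies preceding $k$, the variable $\mathrm{Re}\,\hat y(k)$ is Gaussian with variance at least $(1-\rho^2)g(k)/2$. So $|\hat y(k)-\hat x(k)|^2\ge c\,g(k)$ with probability at least $3/4$. Intersect the two events.

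*Part 2.* We prove a weak Poincaré inequality. Let $(x,y)$ be a step of the stationary proposal chain and let $|f|\le1$. The Dirichlet form of $P$ is
$$\mathcal D(f)=\tfrac12\mathrm E\big[(w(x)\wedge w(y))(f(x)-f(y))^2\big].$$
The proposal kernel is conjugate to (1.2), so it is positive semidefinite with spectral gap at least $1-\rho$. Hence, for all $L,L'>0$,
$$\mathrm{Var}_\pi f\le L\,\mathrm{Var}_\nu f+4\pi(w>L),\qquad(1-\rho)\mathrm{Var}_\nu f\le L'\mathcal D(f)+4\nu(w<1/L').$$
Choosing $L$ and then $L'$ gives $\mathrm{Var}_\pi f\le C_\varepsilon\mathcal D(f)+\varepsilon$ for each $\varepsilon>0$.

The identity $w(x)\wedge w(y)=\int_0^\infty1\{w(x)>s\}1\{w(y)>s\}\,ds$ shows that $P$ is also positive semidefinite. Therefore $\mathcal D(P^tf)\le\mathrm{Var}_\pi P^tf-\mathrm{Var}_\pi P^{t+1}f$, and summing gives $\mathrm{Var}_\pi P^tf\le\varepsilon+C_\varepsilon/t$. The claim follows from
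$$|\nu P^tf-\pi f|\le L\,(\mathrm{Var}_\pi P^tf)^{1/2}+2\nu(w<1/L).$$

*Part 3.* We use the common-draws coupling of independence samplers; see also [8]. Let $X_0$ have law $\nu$ or $\pi$, and let $X_0'\sim\pi$ be independent of it. Drive both chains with the same proposals and the same uniform variables.

Suppose both initial states and the first $t$ proposals have weight at most $L$. Then the chains coalesce at any of these steps whose uniform variable is at most $w(y)/L$. Hence
$$\Pr(X_t\ne X_t')\le(t+1)\nu(w>L)+2\pi(w>L)+\Big(1-\frac{\pi(w\le L)}L\Big)^t .$$
With $L=\sqrt t$ this is $O(t^{-s})$ for every $s$, which gives the total variation bound.

If $X_0\sim\pi$ and $\pi f=0$, then $X_t'$ is independent of $X_0$. By Hölder's inequality,
$$|\mathrm Ef(X_0)f(X_t)|=\big|\mathrm Ef(X_0)\big(f(X_t)-f(X_t')\big)\big|\le2\|f\|_{L^r(\pi)}^2\Pr(X_t\ne X_t')^{1-2/r},$$
which is summable uniformly in $d$. ∎

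### A.4 Proof of Theorem 4.3

By Lemma A.1 and (A.8), $B_j(\xi)=-Y_j$ for large $j$. Consider triples of frequencies whose coordinate $i_1$ lies in $[N/5,N/4]$ and whose other coordinates lie in $[-N/8,N/8]$. There are $\gtrsim N^9$ of them when $N$ is large. Their entries lie in $\Lambda_{j-1}$ and their sums lie in $S_j$, so each contributes $\gtrsim N^{-8}$ to $\mathrm E\|Y_j\|^2$. By (A.8), $\|B(\xi)\|\to\infty$ almost surely as $n\to\infty$.

By (2.2),
$$\Big(\frac{d\nu_d}{d\gamma_d}\Big)^{1/2}=e^{-\|B\|^2/8}\cdot e^{-\langle B/2,x\rangle-\|B/2\|^2/2}.$$
The second factor is the density (2.2) for the drift $B/2$, so it has $\gamma_d$-mean one. Hence $d\nu_d/d\gamma_d\to0$ in $\gamma_d$-probability. The sets $\Omega_d=\{d\nu_d/d\gamma_d>1\}$ thus satisfy $\gamma_d(\Omega_d)\to0$ and $\nu_d(\Omega_d)\to1$. By Theorem 3.1, also $\pi_d(\Omega_d)\to1$.

Let $\tilde w=d\pi_d/d\gamma_d$ and $f=\tilde w^{1/2}1_{\Omega_d}$, and let $(x,y)$ be a stationary step of (1.2). Nelson's hypercontractive inequality [15] gives $\mathrm E[f(x)f(y)]\le\|f\|_{L^{1+\rho}(\gamma_d)}^2$. With Hölder's inequality, the expected acceptance probability is
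$$\mathrm E[\tilde w(x)\wedge\tilde w(y)]\le2\pi_d(\Omega_d^c)+\mathrm E[f(x)f(y)]\le2\pi_d(\Omega_d^c)+\gamma_d(\Omega_d)^{(1-\rho)/(1+\rho)}\to0.\qquad∎$$

*Remark.* The proof of Theorem 3.1 also gives $\log\mathcal Z_d=K_n+O(1)$. This is the classical ultraviolet stability bound [9, 3] for our cutoff. It was not used as an input.
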